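\documentclass[a4paper,12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\bf A short proof of convergence for inner approximations of the region of attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Korda, Henrion and Jones introduced a hierarchy of linear matrix inequality (LMI) problems whose solutions describe subsets of the finite-time region of attraction (ROA) of a state-constrained polynomial system. They proved that these subsets exhaust the ROA in volume, using occupation measures, a superposition principle and infinite-dimensional linear programming (LP) duality. In this note we prove the same result, under the same assumptions, by writing down a nearly optimal solution. It is a product with one factor for each of finitely many trajectories, and it is checked with the Cauchy--Schwarz inequality and the product rule. Exactness of the LP on measures and the absence of a duality gap follow as a corollary.
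\end{abstract}

\section{Introduction}

An initial state belongs to the region of attraction (ROA) if its trajectory respects a state constraint up to a prescribed time and lies in a target set at that time. An inner approximation of the ROA is thus a set of initial states for which success is guaranteed.

In~\cite{inner}, Korda, Henrion and Jones obtained such approximations from a hierarchy of linear matrix inequality (LMI) problems. Their main result \cite[Theorems~5 and~6]{inner} is that the hierarchy converges. The proof, which follows~\cite{roa}, has three stages. First, the value of a linear programming (LP) problem on measures is identified by decomposing an arbitrary solution of Liouville's equation into trajectories, by means of Ambrosio's superposition principle. Second, weak-* compactness and an infinite-dimensional duality theorem show that the dual LP on functions has the same value. Third, the theorems of Weierstrass and Putinar turn functions into sums of squares.

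A different route was taken by Xue, Fr\"anzle and Zhan~\cite{xue} for a related hierarchy that allows disturbances, and by Li et al.~\cite{li}, whose converse theorem for finite-time barrier certificates is the closest result we know to Lemma~\ref{lem:product} below. There the vector field is extended to a globally Lipschitz one, a value function is shown to be Lipschitz and to solve a Hamilton--Jacobi equation, and this nonsmooth function is then regularized with a smoothing theorem.

In this note we replace the first two stages of~\cite{inner} by one formula. The main idea is that the inequalities to be satisfied are \emph{preserved by multiplication}. It is therefore enough to treat one initial state at a time, and for one state a discounted squared distance to its trajectory does the job. Functions of this kind are known as funnels~\cite{funnels}, and covering initial states by neighborhoods of finitely many trajectories is an idea from trajectory-based verification~\cite{julius}. Multiplying over a finite cover is a classical device, used for instance in the proof of the Stone--Weierstrass theorem in~\cite{bd}. Our contribution is the observation that these ideas together give a minimizing sequence for the LP of~\cite{inner}. The remaining steps are those of~\cite{inner,roa}, and we prove them in full.

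The resulting argument uses no occupation measures, no duality, no value function and no smoothing. The vector field is not modified, and no regularity of the flow with respect to the initial state is invoked. Beyond elementary analysis we rely only on the theorems of Weierstrass and Putinar, which the original proof needs as well.

\section{Problem statement}

We work in the setting of~\cite{inner}. Let $T>0$ and consider
\begin{equation}\label{sys}
\dot x(t)=f(t,x(t)),\qquad t\in[0,T],
\end{equation}
where $f_1,\dots,f_n\in\mathbb{R}[t,x]$. Two polynomials $g_X,g_T\in\mathbb{R}[x]$ define a nonempty constraint set and a target set,
\[
X:=\{x\in\mathbb{R}^n : g_X(x)>0\},\qquad X_T:=\{x\in\mathbb{R}^n : g_T(x)>0\}\subset X,
\]
and $\bar X:=\{x : g_X(x)\ge0\}$ is assumed compact\footnote{The set $\bar X$ need not be the closure of $X$. Nothing is assumed about the regularity of the boundaries or about the way trajectories meet them.}. We write $x(\cdot\mid z)$ for the solution of~(\ref{sys}) with initial state $z$, and we put $K:=[0,T]\times\bar X$.

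\subsection{Region of attraction}

The ROA and its complement are
\[
X_0:=\{z\in X : x(t\mid z)\in X\ \ \forall\,t\in[0,T],\ \ x(T\mid z)\in X_T\},\qquad X_0^c:=X\setminus X_0 .
\]

\subsection{Failure set}\label{sec:failure}

Let $X_\partial:=\{x : g_X(x)=0\}$ and $X_T^c:=\{x : g_X(x)\ge0,\ g_T(x)\le0\}$. The two ways in which a trajectory can fail are collected in the compact set
\[
F:=([0,T]\times X_\partial)\cup(\{T\}\times X_T^c)\subset K .
\]
If $z\in X_0$, then the graph $\{(t,x(t\mid z)) : t\in[0,T]\}$ lies in $K\setminus F$.

If $z\in X_0^c$, then the graph reaches $F$ at a time $\tau(z)\le T$ and stays in $K$ until then. Indeed, take for $\tau(z)$ the first zero of $g_X(x(\cdot\mid z))$ in $[0,T]$ if there is one. Otherwise the solution remains in the bounded set $X$, so it exists up to time $T$. It then misses the target, and we take $\tau(z)=T$.

\section{Funnels}

This section contains the construction on which the proof rests.

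\paragraph{Notation} Lebesgue measure is denoted by $\lambda$, the indicator function of a set $A$ by $I_A$, and the Euclidean norm by $\|\cdot\|$. The derivative of a $C^1$ function $v(t,x)$ along~(\ref{sys}) is
\[
\mathcal{L}v:=\frac{\partial v}{\partial t}+\mathrm{grad}_x v\cdot f .
\]
We fix $\ell$ such that $\|f(t,x)-f(t,y)\|\le\ell\|x-y\|$ for all $t\in[0,T]$ and $x,y\in\bar X$.

\medskip

Trajectories separate at a rate of at most $\ell$. Hence a successful trajectory is surrounded by a thin funnel that avoids $F$ and that no trajectory can leave. The next lemma joins finitely many such funnels.

\begin{lemma}\label{lem:product}
For every compact set $C\subset X_0$ there is a $C^1$ function $u:\mathbb{R}\times\mathbb{R}^n\to[0,1]$ such that
\[
\mathcal{L}u\le0\ \text{ on } K,\qquad u=1\ \text{ on } F,\qquad u(0,\cdot)=0\ \text{ on a neighborhood of } C .
\]
\end{lemma}
\begin{proof}
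For $z\in X_0$ let $y(t):=x(t\mid z)$, continued affinely outside $[0,T]$ to a $C^1$ curve, and put
\[
V_z(t,x):=c_z\,e^{-2\ell t}\,\|x-y(t)\|^2 .
\]
The graph of $y$ misses the compact set $F$, so we can choose $c_z>0$ such that $V_z\ge2$ on $F$. On $K$, the Cauchy--Schwarz inequality gives
\[
\mathcal{L}V_z=2c_z\,e^{-2\ell t}\Big[(x-y)\cdot\big(f(t,x)-f(t,y)\big)-\ell\,\|x-y\|^2\Big]\le0 .
\]
The set $B_z:=\{x : V_z(0,x)<1\}$ is an open ball centered at $z$, so finitely many balls $B_{z_1},\dots,B_{z_N}$ cover $C$. Take a nondecreasing $C^1$ function $\theta$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, and set
\begin{equation}\label{eq:u}
u:=\prod_{i=1}^N\theta(V_{z_i}).
\end{equation}
Each factor takes values in $[0,1]$, equals $1$ on $F$, and satisfies $\mathcal{L}\,\theta(V_{z_i})=\theta'(V_{z_i})\,\mathcal{L}V_{z_i}\le0$ on $K$. The function $u$ inherits these three properties, the last one by the product rule. At $t=0$ the $i$th factor vanishes on $B_{z_i}$.
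\end{proof}

\section{Dual LP}

In this section we recall the problem that the hierarchy approximates. It is called the dual LP in~\cite{inner}, and we keep the name although we do not use duality:
\begin{equation}\label{dlp}
\begin{array}{rclll}
d^*&=&\inf&\int_X w\,d\lambda\\[1mm]
&&\mathrm{s.t.}&\mathcal{L}v\le0&\text{on } K,\\
&&&v\ge0&\text{on } F,\\
&&&w\ge v(0,\cdot)+1,\quad w\ge0\quad&\text{on } \bar X,
\end{array}
\end{equation}
with unknowns $v\in C^1(K)$ and $w\in C(\bar X)$.

A function that cannot increase along trajectories and is nonnegative on $F$ must be nonnegative wherever a failing trajectory starts. This is \cite[Lemma~1]{inner}, whose proof we include.

\begin{lemma}\label{lem:sound}
If $(v,w)$ is feasible in~(\ref{dlp}), then $w\ge I_{X_0^c}$ on $X$.
\end{lemma}
\begin{proof}
We have $w\ge0$ on $X$. For $z\in X_0^c$ and $\tau=\tau(z)$ as in Section~\ref{sec:failure}, the inequality $\mathcal{L}v\le0$ gives $w(z)-1\ge v(0,z)\ge v(\tau,x(\tau\mid z))\ge0$.
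\end{proof}

For $u$ as in Lemma~\ref{lem:product}, the pair $(u-1,\,u(0,\cdot))$ is feasible in~(\ref{dlp}), with cost at most $\lambda(X\setminus C)$. Taking for $C$ a single point and applying Lemma~\ref{lem:sound}, we recover the familiar fact that $X_0$ is open. Hence $X_0$ is the union of an increasing sequence of compact sets, and
\begin{equation}\label{eq:exhaust}
\inf\{\lambda(X\setminus C) : C\subset X_0 \text{ compact}\}=\lambda(X_0^c).
\end{equation}
This already shows that $d^*=\lambda(X_0^c)$.

\section{LMI relaxations}

We now pass to polynomials and prove the convergence theorems.

For polynomials $g_1,\dots,g_m$, let $Q(g_1,\dots,g_m)$ be the set of all $\sigma_0+\sum_j\sigma_jg_j$ in which every $\sigma_j$ is a sum of squares of polynomials. Let $Q_k(g_1,\dots,g_m)$ be the subset obtained when each term has degree at most $2k$.\footnote{Any other degree convention will do. We use only that the sets $Q_k$ increase with $k$ and that their union is $Q$.} Put $h(t):=t(T-t)$. The sets involving $h$ are formed in $\mathbb{R}[t,x]$ and the others in $\mathbb{R}[x]$. The LMI problem of order $k$ in~\cite{inner} is\footnote{In \cite[(10)]{inner} the pair $g_X,-g_X$ appears as a term $r\,g_X$ with $r$ unrestricted; every polynomial is a difference of two squares. Two multipliers in that constraint are printed there with the argument $x$ only. They correspond to a measure on $[0,T]\times X_\partial$ and must be read as polynomials in $(t,x)$, since otherwise the constraint would force $v(0,\cdot)=v(T,\cdot)$.}
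\begin{equation}\label{dlmi}
\begin{array}{rcll}
d_k^*&=&\inf&\int_X w\,d\lambda\\[1mm]
&&\mathrm{s.t.}&-\mathcal{L}v\in Q_k(h,g_X),\\
&&&v\in Q_k(h,g_X,-g_X),\\
&&&v(T,\cdot)\in Q_k(g_X,-g_T),\\
&&&w\in Q_k(g_X),\\
&&&w-v(0,\cdot)-1\in Q_k(g_X),
\end{array}
\end{equation}
where $v\in\mathbb{R}[t,x]$ and $w\in\mathbb{R}[x]$ have degree at most $2k$. The five constraints certify nonnegativity on $K$, $[0,T]\times X_\partial$, $X_T^c$, $\bar X$ and $\bar X$, respectively. Thus every pair feasible in~(\ref{dlmi}) is feasible in~(\ref{dlp}). The pair $(0,1)$ is always feasible.

We use two classical results.
\begin{itemize}
\item \emph{Weierstrass's theorem with derivatives} \cite[Chapter~II, \S4]{ch}. Given a $C^1$ function on a Euclidean space and a compact set, there are polynomials that converge to the function uniformly on that set, together with their first partial derivatives.
\item \emph{Putinar's theorem} (\cite{putinar}; see \cite[Theorem~2.14]{lasserre}). Suppose that $\{q\ge0\}$ is compact for some $q\in Q(g_1,\dots,g_m)$. Then $Q(g_1,\dots,g_m)$ contains every polynomial that is strictly positive on $\{g_1\ge0,\dots,g_m\ge0\}$.
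\end{itemize}
Putinar's hypothesis holds for each constraint of~(\ref{dlmi}). For the last three, take $q=g_X$. The theorem then gives $R-\|x\|^2\in Q(g_X)$ for large $R$. So for the first two we can take $q=R-\|x\|^2+t(T-t)$, for which $\{q\ge0\}$ is a ball in $\mathbb{R}\times\mathbb{R}^n$.

\begin{theorem}\label{thm:value}
The sequence $d_k^*$ is nonincreasing and converges to $\lambda(X_0^c)$.
\end{theorem}
\begin{proof}
The feasible sets grow with $k$, and $d_k^*\ge\lambda(X_0^c)$ by Lemma~\ref{lem:sound}. For the upper bound, fix $\varepsilon>0$ and a compact set $C\subset X_0$, and take $u$ from Lemma~\ref{lem:product}. Since $f$ is bounded on $K$, Weierstrass's theorem gives a polynomial $p$ with $|p-u|<\varepsilon$ and $|\mathcal{L}p-\mathcal{L}u|<\varepsilon$ on $K$. As in~\cite{roa,li}, we make the inequalities strict by adding a term affine in time:
\[
v:=p-1+\varepsilon(1+T-t),\qquad w:=v(0,\cdot)+1 .
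\]
On $K$ we have
\[
\mathcal{L}v=\mathcal{L}p-\varepsilon<0,\qquad u<v+1<u+\varepsilon(T+2).
\]
In particular $v>0$ on $F$ and $w>0$ on $\bar X$. By Putinar's theorem, the first four constraints of~(\ref{dlmi}) hold for all large $k$. The fifth holds because its left-hand side is zero. Since $u(0,\cdot)\le I_{X\setminus C}$ on $X$,
\[
\lim_{k\to\infty}d_k^*\le\int_Xw\,d\lambda\le\lambda(X\setminus C)+\varepsilon(T+2)\lambda(X).
\]
Let $\varepsilon\to0$ and use~(\ref{eq:exhaust}).
\end{proof}

We can now deduce the main result, which comprises Theorems~5 and~6 of~\cite{inner}. We state it so that attainment of the infimum in~(\ref{dlmi}) is not required.

\begin{theorem}\label{thm:main}
Let $(v_k,w_k)$ be optimal in~(\ref{dlmi}), or merely feasible with $\int_Xw_k\,d\lambda-d_k^*\to0$. Put $\bar w_k:=\min_{i\le k}w_i$ and $X_{0k}:=\{x\in X : w_k(x)<1\}$.
\begin{enumerate}
\item[(a)] On $X$, both $1-w_k$ and $1-\bar w_k$ converge to $I_{X_0}$ from below in $L^1$ norm, and $1-\bar w_k$ also converges almost uniformly.
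\item[(b)] We have $X_{0k}\subset X_0$ for every $k$, and
\[
\lim_{k\to\infty}\lambda(X_0\setminus X_{0k})=0,\qquad\lambda\Big(X_0\setminus\bigcup_{k}X_{0k}\Big)=0 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:sound}, $w_k\ge\bar w_k\ge I_{X_0^c}=1-I_{X_0}$ on $X$. By Theorem~\ref{thm:value},
\[
e_k:=\int_X(w_k-I_{X_0^c})\,d\lambda\to0 .
\]
This proves both $L^1$ statements. The sequence $\bar w_k$ is monotone, so it also converges almost everywhere, and hence almost uniformly by Egorov's theorem.

Since $w_k\ge1$ on $X_0^c$, we have $X_{0k}\subset X_0$. The integrand defining $e_k$ is nonnegative, and it is at least $1$ on $X_0\setminus X_{0k}$. Therefore $\lambda(X_0\setminus\bigcup_iX_{0i})\le\lambda(X_0\setminus X_{0k})\le e_k\to0$.
\end{proof}

\section{Primal LP}

The proof of convergence is complete. In this section we show that the two facts from which it was originally derived \cite[Theorems~1 and~2]{inner} now follow as well. With its two final measures merged into one, the primal LP of~\cite{inner} is
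\begin{equation}\label{plp}
\begin{array}{rcll}
p^*&=&\sup&\mu_0(\bar X)\\[1mm]
&&\mathrm{s.t.}&\int v\,d\mu_T-\int v(0,\cdot)\,d\mu_0=\int\mathcal{L}v\,d\mu\quad\forall\,v\in C^1(K),\\[1mm]
&&&\mu_0\le\lambda,
\end{array}
\end{equation}
over finite nonnegative measures $\mu_0$ on $\bar X$, $\mu$ on $K$ and $\mu_T$ on $F$.

\begin{corollary}
We have $p^*=d^*=\lambda(X_0^c)$, and the supremum in~(\ref{plp}) is attained with $\mu_0$ equal to the restriction of $\lambda$ to $X_0^c$.
\end{corollary}
\begin{proof}
The zero set $X_\partial$ of a nonzero polynomial is $\lambda$-null. So any feasible points of~(\ref{plp}) and~(\ref{dlp}) satisfy
\[
\mu_0(\bar X)\le\int\big(w-v(0,\cdot)\big)\,d\mu_0=\int w\,d\mu_0-\int v\,d\mu_T+\int\mathcal{L}v\,d\mu\le\int_Xw\,d\lambda .
\]
Thus $p^*\le d^*=\lambda(X_0^c)$.

Now let $\mu_0$ be the restriction of $\lambda$ to $X_0^c$. The time $\tau$ is the first hitting time of the closed set $F$, so it is lower semicontinuous on $X_0^c$ and hence measurable. Let $\mu_T$ be the image of $\mu_0$ under $z\mapsto(\tau(z),x(\tau(z)\mid z))$, and define $\mu$ by
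\[
\int\varphi\,d\mu:=\int\!\!\int_0^{\tau(z)}\varphi(t,x(t\mid z))\,dt\,d\mu_0(z),\qquad\varphi\in C(K).
\]
These measures are feasible by the fundamental theorem of calculus, and they have objective value $\lambda(X_0^c)$.
\end{proof}

The moment problems of~\cite{inner} are relaxations of~(\ref{plp}) and are dual to~(\ref{dlmi}). Their values therefore satisfy $p^*\le p_k^*\le d_k^*$ by weak duality, so they too converge to $\lambda(X_0^c)$. The finite-order equality $p_k^*=d_k^*$ of \cite[Theorem~4]{inner} plays no role in convergence, and we do not revisit it.

\section{Example}

To see the size of the funnels, take the cubic system $\dot x=x^3-x/4$ from~\cite{inner}, with $g_X=1-x^2$, $g_T=0.09-x^2$ and $T=10$. Here $\ell=11/4$. The trajectory starting at $z=0$ is constant, and the minimum of $e^{-2\ell t}x^2$ on $F$ is $0.09\,e^{-55}$. We may therefore take
\[
V_0(t,x)=\frac{2}{0.09}\,e^{5.5(10-t)}x^2 ,
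\]
for which the ball $B_0$ has radius about $2.4\cdot10^{-13}$. The product~(\ref{eq:u}) can thus have very many factors. It is never computed, and serves only as a competitor that bounds the optimal value from above.

\section{Conclusion}

Convergence of the inner approximations of~\cite{inner} comes down to two elementary facts: each successful trajectory has a funnel, and funnels can be combined by multiplication. The construction uses only that $f$ is continuous and Lipschitz in the state and that $K$ and $F$ are compact. Polynomial data are needed only to pass to sums of squares.

Like the original proof, the argument gives no rate of convergence. It also relies on the horizon being finite and on each initial state having a single trajectory, so it does not replace the methods of~\cite{roa,xue,li} for systems with controls or disturbances.

\begin{thebibliography}{99}

\bibitem{inner}
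M.~Korda, D.~Henrion, C.~N.~Jones. Inner approximations of the region of attraction for polynomial dynamical systems. arXiv:1210.3184, 2012.

\bibitem{roa}
D.~Henrion, M.~Korda. Convex computation of the region of attraction of polynomial control systems. IEEE Trans. Automatic Control 59(2):297--312, 2014. arXiv:1208.1751.

\bibitem{xue}
B.~Xue, M.~Fr\"anzle, N.~Zhan. Inner-approximating reachable sets for polynomial systems with time-varying uncertainties. IEEE Trans. Automatic Control 65(4):1468--1483, 2020. arXiv:1811.01086.

\bibitem{li}
Y.~Li, C.~Wu, T.~Wu, S.~Wang, B.~Xue. Converse barrier certificates for finite-time safety verification of continuous-time perturbed deterministic systems. arXiv:2402.17167, 2024.

\bibitem{funnels}
M.~M.~Tobenkin, I.~R.~Manchester, R.~Tedrake. Invariant funnels around trajectories using sum-of-squares programming. arXiv:1010.3013, 2010.

\bibitem{julius}
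A.~A.~Julius, G.~J.~Pappas. Trajectory based verification using local finite-time invariance. In Hybrid Systems: Computation and Control, Springer, 2009.

\bibitem{bd}
B.~Brosowski, F.~Deutsch. An elementary proof of the Stone--Weierstrass theorem. Proc. Amer. Math. Soc. 81(1):89--92, 1981.

\bibitem{ch}
R.~Courant, D.~Hilbert. Methods of Mathematical Physics, Vol.~I. Interscience, 1953.

\bibitem{putinar}
M.~Putinar. Positive polynomials on compact semi-algebraic sets. Indiana Univ. Math. J. 42(3):969--984, 1993.

\bibitem{lasserre}
J.~B.~Lasserre. Moments, Positive Polynomials and Their Applications. Imperial College Press, 2009.

\end{thebibliography}

\end{document}
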